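# A Short Proof of the Duality between Feature Selection and Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Al-Bashabsheh, Zhou and Liu proved that a set of independent features is optimal for penalized feature selection exactly when, together with the dependent variable, it forms a block of an optimal info-clustering partition. We derive their theorem from one chain of inequalities, valid at every real threshold. The argument needs neither a case analysis on the threshold nor any prior knowledge of the optimal partitions.

## I. Introduction

Feature selection asks which of a given set of variables should be kept to predict a dependent variable. Mutual information is a standard criterion for this choice [1]. Clustering asks how variables should be grouped. In info-clustering [2], the groups are determined by the multivariate mutual information of [3]. The first problem optimizes over subsets and leads to the principal partition [4]. The second optimizes over partitions and leads to the principal lattice of partitions [5], [6].

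The main theorem of Chan, Al-Bashabsheh, Zhou and Liu [7, Theorem 5.1] matches the solutions of the two problems when the features are independent. A related correspondence was later used for agglomerative clustering [8], but the only earlier proof of the theorem that we know is the original one. It has four parts, organized by the sign of the threshold $\gamma$:

1. An exchange argument determines the shape of the optimal partitions for $\gamma>0$.
2. An entropy calculation for partitions of that shape settles $\gamma>0$.
3. Both problems are solved explicitly for $\gamma<0$.
4. For $\gamma=0$, optimality in each problem is translated into an independence relation.

In this work, we keep the entropy calculation, observe that it applies to every partition, and replace the other three parts by one inequality. The idea is to measure each solution by its gain over the trivial solution. The gain of a partition is then at most a positive fraction of the gain of the corresponding feature set, whatever the sign of $\gamma$.

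The proof, in Section V, uses only the chain rule, the additivity of entropy for independent variables, and the fact that conditioning does not increase entropy. For completeness, the Appendix also proves the result of [7] that identifies the blocks of optimal partitions as clusters. The proof of the duality does not depend on it.

## II. Motivation

We borrow the running example of [7]. Let $X_1$ and $X_2$ be independent, with entropies $2$ and $1$, and let $Y=(X_1,X_2)$ have index $0$. Feature selection maximizes $I(Y\wedge X_B)-\gamma|B|$ over $B\subseteq\{1,2\}$. Clustering minimizes, over partitions of $\{0,1,2\}$, the total entropy of the blocks minus $\gamma$ per block.

A partition selects the features that share a block with $0$. The table lists how much each partition gains over the one-block partition, and how much the selected set gains over the full feature set.

| Partition | Its gain | Selected set | Its gain |
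|---|---|---|---|
| $\{0,1,2\}$ | $0$ | $\{1,2\}$ | $0$ |
| $\{0,1\},\{2\}$ | $\gamma-1$ | $\{1\}$ | $\gamma-1$ |
| $\{0,2\},\{1\}$ | $\gamma-2$ | $\{2\}$ | $\gamma-2$ |
| $\{0\},\{1\},\{2\}$ | $2\gamma-3$ | $\emptyset$ | $2\gamma-3$ |
| $\{0\},\{1,2\}$ | $\gamma-3$ | $\emptyset$ | $2\gamma-3$ |

The gains differ only in the last row, where the sign of $\gamma$ decides which is larger. A direct comparison therefore leads to three cases. In contrast,
$$
\gamma-3\le \tfrac12(2\gamma-3)\qquad\text{for all }\gamma\in\mathbb R .
$$
The factor $\tfrac12$ is the number of blocks formed by the discarded features, divided by the number of discarded features. The same ratio works in general.

## III. Info-clustering Formulation

Let $Z_V=(Z_i\mid i\in V)$ be a finite vector of random variables. All entropies are assumed finite. Write $\Pi(A)$ for the set of partitions of $A$ into non-empty blocks. For $\gamma\in\mathbb R$, a partition of $V$ is *optimal* if it attains
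$$
\min_{\mathcal P\in\Pi(V)}h_\gamma[\mathcal P],
\qquad\text{where}\quad
h_\gamma[\mathcal P]:=\sum_{C\in\mathcal P}H(Z_C)-\gamma|\mathcal P|. \tag{1}
$$

The duality theorem concerns (1). The rest of this section recalls why (1) is a clustering problem. For $A\subseteq V$ with $|A|>1$, the multivariate mutual information [3] is
$$
I(Z_A):=\min_{\mathcal Q\in\Pi(A),\ |\mathcal Q|>1}
\frac{\sum_{C\in\mathcal Q}H(Z_C)-H(Z_A)}{|\mathcal Q|-1}. \tag{2}
$$
Following [7], call a set $K\subseteq V$ with $|K|>1$ an *extended cluster* at threshold $\gamma$ if

- (a) $I(Z_K)\ge\gamma$, and
- (b) $K$ contains every set $A\subseteq V$ that meets $K$ and has $|A|>1$ and $I(Z_A)>\gamma$.

**Theorem 1** ([7, Theorem 3.1]). *A set $K\subseteq V$ with $|K|>1$ is an extended cluster if and only if it is a block of some optimal partition.*

*Proof.* See the Appendix. ∎

## IV. Feature Selection Formulation

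The features $X_i$, indexed by a finite set $U$, are mutually independent. The dependent variable $Y$ may depend on them in any way. For $\gamma\in\mathbb R$, a set of features is *optimal* if it attains
$$
\max_{B\subseteq U}f_\gamma(B),
\qquad\text{where}\quad
f_\gamma(B):=I(Y\wedge X_B)-\gamma|B|. \tag{3}
$$
Here $I(Y\wedge X_B)=H(Y)-H(Y|X_B)$ is Shannon's mutual information.

## V. The Duality

Take an index $0\notin U$ and set
$$
V=\{0\}\cup U,\qquad Z_0=Y,\qquad Z_i=X_i\quad(i\in U). \tag{4}
$$

**Theorem 2** ([7, Theorem 5.1]). *Assume (4), and let $\gamma\in\mathbb R$ and $B\subseteq U$. Then $B$ is optimal for (3) if and only if $\{0\}\cup B$ is a block of some partition that is optimal for (1).*

*Proof.* Let $\mathcal P$ be any partition of $V$, and let $\{0\}\cup B$ be its block containing $0$. The other blocks partition $U\setminus B$. By independence and the chain rule,
$$
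\sum_{C\in\mathcal P}H(Z_C)=H(Y,X_B)+H(X_{U\setminus B})=H(Y|X_B)+H(X_U).
$$
With $\ell(B):=H(Y|X_B)-H(Y|X_U)\ge0$, the gains over the trivial solutions are therefore
$$
\begin{aligned}
G(\mathcal P)&:=h_\gamma[\{V\}]-h_\gamma[\mathcal P]=\gamma\,(|\mathcal P|-1)-\ell(B),\\
g(B)&:=f_\gamma(B)-f_\gamma(U)=\gamma\,|U\setminus B|-\ell(B).
\end{aligned} \tag{5}
$$
Problems (1) and (3) amount to maximizing $G$ and $g$. Put $g^*:=\max g\ge g(U)=0$.

Write $|\mathcal P|-1=\lambda\,|U\setminus B|$ with $0<\lambda\le1$, taking $\lambda=1$ if $B=U$. Since $\ell(B)\ge0$ and $g^*\ge0$,
$$
G(\mathcal P)\;\le\;\lambda\,g(B)\;\le\;\lambda\,g^*\;\le\;g^*. \tag{6}
$$

If $B$ is optimal, the partition consisting of $\{0\}\cup B$ and singletons has gain $g(B)=g^*$ by (5), so it is optimal by (6). In particular, $\max G=g^*$.

Conversely, if $\mathcal P$ is optimal, then $G(\mathcal P)=g^*$, so equality holds throughout (6). As $\lambda>0$, we get $g(B)=g^*$. ∎

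The shape of the optimal partitions, which [7, Proposition 5.1] establishes for $\gamma>0$ as a first step, now follows from the duality.

**Corollary.** *Assume (4). A partition with block $\{0\}\cup B$ is optimal if and only if $B$ is optimal and either $\gamma=0$ or all its other blocks are singletons.*

*Proof.* By Theorem 2 and the equality $\max G=g^*$, the partition $\mathcal P$ is optimal exactly when $G(\mathcal P)=g(B)=g^*$. By (5), the first equality means that $\gamma=0$ or $|\mathcal P|-1=|U\setminus B|$. ∎

Theorems 1 and 2 together give the duality in terms of clusters: a non-empty set $B$ of features is optimal exactly when $\{0\}\cup B$ is an extended cluster.

The proof also covers the extension to submodular functions mentioned in [7]. Let $h:2^V\to\mathbb R$ be submodular, with $h(B)=\sum_{i\in B}h(\{i\})$ for all $B\subseteq U$. Replace $H(Z_C)$ by $h(C)$ and $H(Y|X_B)$ by $h(\{0\}\cup B)-h(B)$. Submodularity for the pair $\{0\}\cup B$ and $U$ gives $\ell(B)\ge0$, and the rest is unchanged.

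## VI. Conclusion

With independent features, both problems pay the same price $\ell(B)$ for discarding the features outside $B$. Feature selection earns $\gamma$ per discarded feature, and clustering earns $\gamma$ per block of discarded features. Scaling by the ratio of these two counts gives (6), from which both directions of the duality follow at every real threshold, including those with several optimal solutions.

## Appendix: Proof of Theorem 1

The proof in [7] relies on the characterization of clusters in [2] and on the nesting of optimal partitions across thresholds [5]. We work at a single threshold and use neither. The splitting and merging technique below, including the middle inequality of (7), comes from Narayanan [6, Section 12.2]. See [9, Lemma 2.2] for a recent account. No independence is assumed here.

By (2), $I(Z_C)\ge\gamma$ holds exactly when no proper splitting of the block $C$ lowers $h_\gamma$. Likewise, $I(Z_C)>\gamma$ holds exactly when every proper splitting raises it.

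Suppose that $K$ is a block of an optimal partition $\mathcal P$. Splitting $K$ cannot lower $h_\gamma$, which gives (a). For (b), let $A$ meet $K$ without being contained in it. Let $C_1,\dots,C_m$ be the blocks of $\mathcal P$ that meet $A$, so that $m\ge2$, and let $D$ be their union. Then
$$
(m-1)\gamma\;\ge\;\sum_{j=1}^m H(Z_{C_j})-H(Z_D)\;\ge\;\sum_{j=1}^m H(Z_{A\cap C_j})-H(Z_A)\;\ge\;(m-1)\,I(Z_A). \tag{7}
$$
The first inequality holds because merging these blocks cannot lower $h_\gamma$. The second rearranges
$$
H(Z_D|Z_A)\le\sum_{j=1}^m H(Z_{C_j}|Z_A)\le\sum_{j=1}^m H(Z_{C_j}|Z_{A\cap C_j}).
$$
The third follows from (2). Hence $I(Z_A)\le\gamma$, which proves (b).

Conversely, suppose that $K$ is an extended cluster. Choose an optimal partition with as many blocks as possible. Any proper splitting of a block raises $h_\gamma$, so each non-singleton block $C$ has $I(Z_C)>\gamma$. By (b), such a block lies inside $K$ whenever it meets $K$, and the same is trivially true of singletons. Thus $K$ is a union of blocks. By (a), replacing these blocks with $K$ does not raise $h_\gamma$. The result is an optimal partition with $K$ as a block. ∎
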